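# LOGARITHMIC REGRET FOR SAFE EXPLORATION BY A TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safe reinforcement learning agent that does not know its costs must discover which actions are allowed while learning which are best. *Safe Learning through Controlled Expansion of Exploration Set* states a logarithmic regret bound for this setting, and derives it from a counting lemma for optimistic Q-learning. We give a short, self-contained proof that needs no such lemma: the part of the value error above a fixed allowance satisfies an inequality that telescopes over the stages. The horizon dependence improves from $T^6$ to $T^5$. The statement needs a correction, because the printed algorithm takes random actions forever and can have linear regret. We prove the full bound for the procedure that the original proof analyzes, and a smaller bound for an implementable version. We also prove the correct form of the accompanying convergence theorem.

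## 1 INTRODUCTION

Safe reinforcement learning (RL) seeks high reward under constraints on the agent's actions. When the constraints are unknown, one approach is to start from a small trusted region and enlarge it. The LearnSEES algorithm of [SEES] does this with a Gaussian process (GP) and Q-learning. For $S$ states, $A$ actions, horizon $T$ and $N$ episodes, the main guarantee of that paper (its Theorem 2) is

$$\mathrm{Regret}(N)\le \frac{TS^2A^2}{\epsilon_p\delta}+\mathcal O\!\left(\frac{T^6SA}{\Delta_{\min}}\log(SANT)\right).\tag{1}$$

Here $\epsilon_p$ is the exploration probability, $\delta$ is the least positive transition probability, and $\Delta_{\min}$ is the least positive suboptimality gap. The difficulty lies in the second term. Earlier proofs of such terms divide into model-based and model-free analyses.

For model-based algorithms, Simchowitz & Jamieson (2019) introduced *clipping*, which discards errors below about $\Delta_{\min}/T$ per stage. They cautioned that the rest of their analysis might not extend directly to Q-learning.

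For model-free algorithms, Yang et al. (2021) instead gave a counting argument for the UCB-Hoeffding algorithm of Jin et al. (2018). They bound weighted sums of errors for a whole class of weight sequences, using new weights at each stage, a rearrangement inequality and Cauchy–Schwarz. They then count the errors in each dyadic range and sum over the ranges. This is the argument that [SEES] imports. Zhang et al. (2025) obtain finer bounds without dyadic ranges, but they track the recursive weights pair by pair and need a further induction. Zhang et al. (2026) extend that framework to variance-based bonuses. Closest in spirit to our proof, Xu et al. (2021) use clipping for a different model-free algorithm, with action elimination and multi-step bootstrapping; see Zhang et al. (2025) for corrections to it.

A direct proof of (1) has to address two issues:

- **Old errors.** A Q-value averages targets from earlier episodes, so its error depends on earlier errors. The recursive weights exist to follow this dependence.
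- **The algorithm being analyzed.** Bound (1) is false for LearnSEES as printed (Proposition 4.3). The proof in [SEES] treats the algorithm as UCB-Hoeffding once exploration is complete.

We subtract from each value error an allowance of $\Delta_{\min}/(2T)$ per remaining stage and keep the positive part. This excess, plus half the current gap, is bounded by an average of next-stage excesses and a summable bonus. Adding over episodes leaves one number per stage, and these numbers telescope. No auxiliary weight sequences, dyadic ranges or clipped copies of the Q-recursion are needed.

The size of the allowance comes from Simchowitz & Jamieson (2019). The learning rate, its averaging properties and the optimism argument come from Jin et al. (2018), and we reprove what we use. Giving unexplored states the largest possible value is the idea of R-max (Brafman & Tennenholtz, 2002).

The contributions are: (1) a short proof of the corrected regret theorem, whose only outside ingredient is Hoeffding's inequality; (2) a factor $T$ saved in the logarithmic term, also for ordinary UCB-Hoeffding; (3) a counterexample to both printed theorems, and a direct proof of the convergence statement that does hold.

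## 2 PROBLEM FORMULATION

Consider a constrained MDP with state space $\mathcal S$, action space $\mathcal A$, horizon $T$ and unknown kernel $\mathcal P$. Playing $(s,a)$ reveals its reward $r(s,a)\in[0,1]$ and its cost $c(s,a)$ exactly. The pair is *safe* if $c(s,a)\le\epsilon_{\rm risk}$. Let $\bar{\mathcal A}_s$ be the set of safe actions at $s$, and call $s$ safe if this set is nonempty. The aim is to maximize expected total reward using only safe pairs.

In episode $n$ the agent follows a policy $\pi_n$ for one trajectory $s_1^n,a_1^n,s_2^n,\dots$. Its expected total reward is $V_1^{\pi_n}(s_1^n)$. Our upper bounds hold whether or not rewards are credited from the first violation or early termination onward. We write $x_+=\max\{x,0\}$ and $h_t=T-t+1$, and fix $\epsilon_p\in(0,1]$.

## 3 ALGORITHM

**Definition 3.1.** *A pair is tried if it was played before the current episode. A state is visited if it has a tried action, and open if it has an untried action. An unsafe state that is not open is verified unsafe.*

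### 3.1 PREDICTION AND EXPLORATION SET

LearnSEES predicts costs with a GP and ends a trajectory when it leaves the set of pairs predicted to be safe. As in the proofs of [SEES], we use only the following property: the chosen action is executed, and a trajectory is not cut short while all its pairs are tried and safe. Any predictor with this property will do.

### 3.2 POLICY UPDATE

**The printed update.** LearnSEES starts from $Q=0$ and sets the entries of pairs found unsafe to $-1$. For each safe transition $(s,a,s')$ of episode $n$, it sets $Q_T(s,a)=r(s,a)$ and

$$Q_t(s,a)\leftarrow(1-\beta_n)Q_t(s,a)+\beta_n\big[r(s,a)+\max_{a'}Q_{t+1}(s',a')\big],\qquad t=T-1,\dots,1.\tag{2}$$

Pairs in the exploration set, other than those found unsafe, receive a bonus proportional to $\sqrt{\log L_n/N_n(s,a)}$. Here $L_n$ counts all transitions and $N_n(s,a)$ counts plays of $(s,a)$. The policy is greedy for $Q$ plus bonus, except that with probability $\epsilon_p$ it picks uniformly among the safe or untried actions.

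**The optimistic update.** The regret proof in [SEES] requires $Q\ge Q^*$, which fails for the zero table. The lemmas it cites concern the following update. Put

$$\alpha_k=\frac{T+1}{T+k},\qquad \iota=\log(SAN^2T^2).$$

For a constant $\kappa\ge1$, fix deterministic bonuses with

$$b_0=T,\qquad \sqrt{T^3\iota/k}\le b_k\le\kappa\sqrt{T^3\iota/k}\quad(k\ge1).\tag{3}$$

Start from $Q=0$. The $k$-th update of the triple $(t,s,a)$ uses a transition $(s,a,s')$ made at stage $t$:

$$Q_t(s,a)\leftarrow(1-\alpha_k)Q_t(s,a)+\alpha_k\big[r(s,a)+V_{t+1}(s')\big].\tag{4}$$

After $k$ updates its index is $\tilde Q_t(s,a)=Q_t(s,a)+b_k$. The values are $V_{T+1}=0$ and

$$V_t(s)=\begin{cases}\min\{T,\ \max_{a\in\bar{\mathcal A}_s}\tilde Q_t(s,a)\},& s\text{ safe and not open},\\ h_t,& s\text{ open}.\end{cases}\tag{5}$$

The second case is our addition. Without open states, greedy play with this update includes UCB-Hoeffding as a special case (Appendix A.2).

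### 3.3 POLICY DEPLOYMENT

Each episode starts uniformly among the visited states that are not verified unsafe. An initial safe rollout supplies at least one visited safe state.

Say that *exploration is complete* if no visited state is open and, when $T\ge2$, every possible successor of a tried safe pair has been visited. The **two-phase procedure** runs the printed algorithm until exploration is complete, and then starts UCB-Hoeffding on the safe actions. This is the procedure analyzed in the regret proof of [SEES].

An agent cannot always tell that exploration is complete. The following version makes the switch state by state, using only observed information.

---

**Algorithm 1** LearnSEES with optimistic updates

For $n=1,\dots,N$:

1. Update the predictor and the set of open states. Compute $\tilde Q^n$ and $V^n$ from the current table, and hold them fixed during the episode.
2. Run one trajectory. At a safe state that is not open, play a safe action maximizing $\tilde Q_t^n$. At an open state, play a random untried action with probability $\epsilon_p$. All remaining choices are arbitrary, and may follow the GP.
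3. Let $\sigma_n$ be the first stage at which the state is open, or $T+1$ if there is none. For each $t<\sigma_n$, apply (4) to $(t,s_t^n,a_t^n)$, using $V_{t+1}^n(s_{t+1}^n)$.

---

## 4 THEORETICAL ANALYSIS

We give the assumptions and the counterexample first, followed by convergence and regret. The theorems are numbered as in [SEES].

### 4.1 ASYMPTOTIC CONVERGENCE

**Assumption 4.1.** *$S=|\mathcal S|$ and $A=|\mathcal A|$ are finite.*

**Assumption 4.2.** *Every possible successor of a safe pair is a safe state.*

These are the assumptions of [SEES], without its connectivity requirement. On safe states and pairs, the optimal values satisfy $V^*_{T+1}=0$ and

$$Q_t^*(s,a)=r(s,a)+\sum_{s'}\mathcal P(s'|s,a)V_{t+1}^*(s'),\qquad V_t^*(s)=\max_{a\in\bar{\mathcal A}_s}Q_t^*(s,a).$$

At unsafe states, where no policy is feasible, set $V_t^*=0$. For safe pairs let $\Delta_t(s,a)=V_t^*(s)-Q_t^*(s,a)$. As in (1), the least positive gap $\Delta_{\min}$ is assumed to exist, so $A\ge2$.

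Besides (1), [SEES] asserts that $\pi_n$ converges to an optimal policy. Neither statement holds literally.

**Proposition 4.3.** *There is an instance satisfying all assumptions of [SEES], with $S=1$, $A=2$ and $\delta=\Delta_{\min}=1$, on which the printed algorithm has $\mathrm{Regret}(N)\ge\epsilon_pTN/2$ and its policies do not converge to the optimal policy.*

*Proof.* Take one state with two safe actions, of rewards $1$ and $0$. At every stage, every $\pi_n$ gives the second action probability at least $\epsilon_p/2$. ∎

What converges is the greedy part of the policy.

**Theorem 1** (Asymptotic Convergence). *Under Assumptions 4.1 and 4.2, run the printed algorithm with deterministic steps $\beta_n\in(0,1]$ such that $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. Almost surely, at every safe state $s$ that is ever visited, $Q_t^n(s,a)\to Q_t^*(s,a)$ for all $t$ and all safe $a$, and the greedy actions are eventually safe and optimal. If $T\ge2$, every state reachable from $s$ by safe transitions is also visited.*

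The proof is in Appendix A.1. The step-size conditions are those of the theorem of VP & Bhatnagar (2021) that [SEES] invokes. Our proof does not use that theorem.

### 4.2 ONLINE REGRET

The regret is

$$\mathrm{Regret}(N)=\mathbb E\sum_{n=1}^N\big(V_1^*(s_1^n)-V_1^{\pi_n}(s_1^n)\big).$$

**Theorem 2** (Online Regret Bound). *Under Assumptions 4.1 and 4.2, with bonuses satisfying (3), both the two-phase procedure and Algorithm 1 satisfy*

$$\mathrm{Regret}(N)\le\frac{TS^2A^2}{\epsilon_p\delta}+\frac{60\kappa^2\,T^5SA\,\iota}{\Delta_{\min}}.$$

*For Algorithm 1, the first term can be replaced by $2TSA/\epsilon_p$.*

The proof is in Appendix A.2 and is independent of Theorem 1. Since $\iota\le2\log(SANT)$, the result implies (1) for both procedures. When every pair is known to be safe, the same proof gives the episodic theorem of Yang et al. (2021) with $T^5$ in place of $T^6$.

## 5 CONCLUSION

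The logarithmic term in (1) follows from one inequality for the excess value error, summed over episodes and then over stages. Unknown safety adds one case to that inequality. Proposition 4.3 shows that persistent random actions must be removed for (1) to hold. We do not determine whether the non-optimistic update (2) would satisfy (1) after their removal.

## REFERENCES

[SEES] *Safe Learning through Controlled Expansion of Exploration Set.* Anonymous manuscript.

R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.

D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1, 1973.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

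M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019. arXiv:1905.03814.

V. VP and S. Bhatnagar. Finite horizon Q-learning: stability, convergence, simulations and an application on smart grids. arXiv:2110.15093, 2021.

C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.

H. Xu, T. Ma and S. S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*, 2021. arXiv:2102.04692.

K. Yang, L. F. Yang and S. S. Du. Q-learning with logarithmic regret. *AISTATS*, 2021. arXiv:2006.09118.

H. Zhang, Z. Zheng and L. Xue. Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647, 2025.

H. Zhang, L. Xue and Z. Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

## A TECHNICAL APPENDICES

### A.1 PROOF OF THEOREM 1

This is a finite-horizon form of the classical convergence of Q-learning (Watkins & Dayan, 1992), and the argument is standard stochastic approximation. We use Lévy's conditional Borel–Cantelli lemma (Freedman, 1973): if $Y_n\in[0,1]$ is adapted and $p_n=\mathbb E[Y_n\mid\mathcal F_{n-1}]$, then $\sum_{i\le n}Y_i/\sum_{i\le n}p_i\to1$ almost surely on $\{\sum p_n=\infty\}$.

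*Proof.* Once a safe state $s$ is visited, each episode begins with $(s,a)$ with conditional probability at least $\epsilon_p/(SA)$, for every safe or untried $a$. So all actions at $s$ are eventually tried, and the unsafe entries stay at $-1$.

For safe $a$, apply Lévy's lemma to the indicator that episode $n$ begins with $(s,a)$, and to $\beta_n$ times this indicator. Almost surely, $N_n(s,a)$ grows linearly, so the bonus tends to zero, and the steps applied to $(s,a)$ have infinite sum. Likewise, if $T\ge2$, every possible successor is visited at stage 2.

It remains to prove convergence of $Q_t(s,a)$, which we do by backward induction. At stage $T$ it is immediate. For $t<T$, let $\gamma_k$ and $s_k'$ be the step and successor in the $k$-th update, and let $e_k$ be the resulting error. Then

$$e_k=(1-\gamma_k)e_{k-1}+\gamma_k(\xi_k+u_k),\qquad \xi_k=r(s,a)+V_{t+1}^*(s_k')-Q_t^*(s,a),$$

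where $u_k=\max_{a'}Q_{t+1}(s_k',a')-V_{t+1}^*(s_k')\to0$ by induction.

Each $\gamma_k$ is determined before $s_k'$ is drawn; take $\gamma_k=0$ if the update never occurs. Since $\sum\gamma_k^2\le T\sum\beta_n^2$, the martingale $\sum\gamma_k\xi_k$ is bounded in $L^2$. Its tails $R_k=\sum_{j>k}\gamma_j\xi_j$ therefore tend to zero almost surely. Now

$$e_k+R_k=(1-\gamma_k)(e_{k-1}+R_{k-1})+\gamma_k(u_k+R_{k-1}).$$

This recursion averages a sequence tending to zero, with steps of infinite sum. Hence $e_k\to0$. There are finitely many actions and the bonuses vanish, so greedy actions are eventually safe and optimal. ∎

### A.2 PROOF OF THEOREM 2

For a sequence $u_1,u_2,\dots$, define its running average by $\bar u_0=0$ and $\bar u_k=(1-\alpha_k)\bar u_{k-1}+\alpha_ku_k$. Put $\rho=1+1/T$. The following facts are essentially in Lemma 4.1 of Jin et al. (2018).

**Lemma A.1.** *(a) For $k\ge1$, $\bar u_k$ is a convex combination of $u_1,\dots,u_k$ with deterministic, nondecreasing coefficients, each at most $2T/k$. (b) If $u\ge0$, then $\sum_{k=1}^m\bar u_k\le\rho\sum_{k=1}^mu_k$.*

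*Proof.* Part (a) follows by induction from $\alpha_1=1$ and $(1-\alpha_k)\alpha_{k-1}\le\alpha_k\le2T/k$. For (b), sum the identity

$$T\bar u_k+k\bar u_k-(k-1)\bar u_{k-1}=(T+1)u_k.\qquad∎$$

UCB-Hoeffding adds $c_0\sqrt{T^3\iota/k}$ to the $k$-th target, for a constant $c_0\ge1$. By linearity, this amounts to taking $b_k$ to be the running average of those terms. By (a), the running average of $1/\sqrt k$ lies between $1/\sqrt k$ and $k^{-1}\sum_{i\le k}i^{-1/2}\le2/\sqrt k$. Thus (3) holds with $\kappa=2c_0$.

**Proof of Theorem 2.** Consider Algorithm 1 first. By Assumption 4.2, all pairs played before stage $\sigma_n$ are safe. For $t\le\sigma_n$, define the value error and the gap by

$$d_t^n=V_t^n(s_t^n)-V_t^*(s_t^n),\qquad g_t^n=\begin{cases}\Delta_t(s_t^n,a_t^n),&t<\sigma_n,\\ V_t^*(s_t^n),&t=\sigma_n.\end{cases}$$

Set both to zero for $t>\sigma_n$. For $t<\sigma_n$, the Bellman equation says that $V_t^*(s_t^n)$ equals $g_t^n+r(s_t^n,a_t^n)$ plus the conditional mean of $V_{t+1}^*(s_{t+1}^n)$. Summing, and dropping the nonnegative rewards from stage $\sigma_n$ onward, gives

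$$\mathrm{Regret}(N)\le\mathbb E\,G,\qquad G=\sum_{n=1}^N\sum_{t=1}^Tg_t^n\le NT^2.\tag{6}$$

**Step 1: optimism.** For each safe triple $(t,s,a)$, draw in advance independent successors $s_1',\dots,s_N'$, to be used in its successive updates. The variables $\xi_k=r(s,a)+V_{t+1}^*(s_k')-Q_t^*(s,a)$ are independent and centered, and lie in an interval of length $T$.

If the $k$-th update occurs in episode $n_k$, its target is $Q_t^*(s,a)+\xi_k+d_{t+1}^{n_k}$. So after $k\ge1$ updates,

$$\tilde Q_t(s,a)-Q_t^*(s,a)=\bar d_k+\bar\xi_k+b_k,\tag{7}$$

where $\bar d_k$ is the running average of $d_{t+1}^{n_1},\dots,d_{t+1}^{n_k}$.

By Lemma A.1(a), the coefficients $w_i$ of $\bar\xi_k$ satisfy $\sum w_i^2\le2T/k$. Hoeffding's inequality (1963) gives

$$\mathbb P(|\bar\xi_k|>b_k)\le2\exp\!\Big(-\frac{2b_k^2}{T^2\sum_i w_i^2}\Big)\le2e^{-\iota}.$$

Let $\mathcal E$ be the event that $|\bar\xi_k|\le b_k$ for all triples and all $1\le k\le N$. It fails with probability at most $2SATNe^{-\iota}=2/(NT)$, so its complement contributes at most $2T$ to (6). We work on $\mathcal E$ until we take expectations in Step 3.

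By induction on $n$, all $d_t^n$ are nonnegative. Indeed, if the earlier ones are, then (7) and $b_0=T$ give $\tilde Q^n\ge Q^*$, and (5) gives $V^n\ge V^*$.

**Step 2: the excess error.** Put

$$\theta=\frac{\Delta_{\min}}{2T},\qquad X_t^n=(d_t^n-h_t\theta)_+.$$

When $t<\sigma_n$, let $k$ be the number of earlier updates of $(t,s_t^n,a_t^n)$, and let $\bar X_k$ be the running average of $X_{t+1}^{n_1},\dots,X_{t+1}^{n_k}$ for that triple. We claim that

$$X_t^n+\tfrac12g_t^n\le\begin{cases}h_t,&t=\sigma_n,\\ T,&t<\sigma_n,\ k=0,\\ \bar X_k+(2b_k-\theta)_+,&t<\sigma_n,\ k\ge1.\end{cases}\tag{8}$$

Write $X,d,g$ for $X_t^n,d_t^n,g_t^n$. The first two cases follow from $X+g/2\le d+g\le V_t^n(s_t^n)$.

In the third case, either $g=0$ or $g/2\ge\Delta_{\min}/2\ge h_t\theta$. Either way, since $0\le X\le d$,

$$X+g/2\le(d+g-h_t\theta)_+.$$

The action is greedy, so (7) gives

$$d+g\le(\tilde Q_t^n-Q_t^*)(s_t^n,a_t^n)\le\bar d_k+2b_k\le\bar X_k+(h_t-1)\theta+2b_k.$$

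These two displays prove (8).

**Step 3: summation.** With $C=2\kappa\sqrt{T^3\iota}$, the bonus terms of any one triple total at most

$$\sum_{k\ge1}(2b_k-\theta)_+\le\int_0^\infty\Big(\frac C{\sqrt y}-\theta\Big)_+dy=\frac{C^2}\theta.$$

Let $x_t=\sum_nX_t^n$, so that $x_{T+1}=0$. Let $F_t$ count the episodes with $\sigma_n=t$, and put $F=\sum_{t\le T}F_t$. Sum (8) over episodes, applying Lemma A.1(b) to each triple. An episode updates at most one triple at stage $t$, so

$$x_t+\tfrac12\sum_ng_t^n\le\rho\,x_{t+1}+h_tF_t+SA\Big(T+\frac{C^2}\theta\Big).\tag{9}$$

Multiply by $\rho^{t-1}$ and sum over $t\le T$. The $x_t$ cancel, apart from $x_1\ge0$ on the left. Also $1\le\rho^{t-1}\le e$, and $\rho^{t-1}h_t\le Te^{z}(1-z)\le T$ for $z=(t-1)/T$. Hence

$$G\le2TF+2eT^2SA+\frac{16e\,\kappa^2T^5SA\,\iota}{\Delta_{\min}}\qquad\text{on }\mathcal E.$$

Take expectations and add the $2T$ from Step 1. Since $\Delta_{\min}\le T$, $SA\ge2$ and $\iota\ge\log2$, the lower-order terms can be absorbed:

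$$\mathrm{Regret}(N)\le\mathbb E\,G\le2T\,\mathbb EF+\frac{60\kappa^2T^5SA\,\iota}{\Delta_{\min}}.\tag{10}$$

**Step 4: the cost of exploration.** At most $SA$ episodes play an untried pair. On first reaching an open state, an episode of Algorithm 1 plays one with conditional probability at least $\epsilon_p$. Thus $\epsilon_p\mathbb EF\le SA$. Since $2SA\le S^2A^2/\delta$, both claims for Algorithm 1 follow.

For the two-phase procedure we use the counting idea of [SEES]. While exploration is incomplete, either a visited state has an untried action, or $T\ge2$ and a tried safe pair leads to an unvisited state with probability at least $\delta$. An episode begins with the relevant pair with conditional probability at least $\epsilon_p/(SA)$. It therefore plays an untried pair with conditional probability at least $\epsilon_p\delta/(SA)$. So the first phase lasts at most $S^2A^2/(\epsilon_p\delta)$ episodes in expectation, each costing at most $T$.

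Conditionally on the history at the switch, the second phase is a run of Algorithm 1, of length at most $N$, that never acts at an open state. Applying (10) with $F=0$ completes the proof. ∎
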